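# EXACT ADAPTIVE EXPONENTS FOR LEAST SQUARES WITH A FIXED $l^1$ PENALTY UNDER A LINK CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the operator of an inverse problem is diagonal, an $l^1$ penalty fixed in advance adapts to the unknown smoothness. We determine what remains of this property for least squares in white noise when the operator only satisfies the usual two-sided link condition, with index of ill-posedness $t>0$. For any finite family of Besov bodies with a common integrability $p\le2$ and smoothness above $1/p-1/2$, we give a necessary and sufficient condition for prescribed rate exponents to be attained by one nonrandom weighted $l^1$ penalty, uniformly over such operators. No even, monotone, coordinatewise penalty does better, convex or not. As a consequence, adapting to all large smoothness levels raises the index of ill-posedness from $t$ to $t+\sqrt{2t}$, and this value is sharp. We also construct a single deconvolution problem in which these penalties fail to adapt over any interval of Sobolev smoothness, even when they are designed for that operator.

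## INTRODUCTION AND NOTATION

We wish to estimate an element $x_0=\sum_{j\ge1}x_{j,0}\psi_j$ of a Hilbert space with orthonormal basis $(\psi_j)$ from
$$Y=Fx_0+\varepsilon\xi. \tag{1}$$
Here $F$ is a known linear operator and $\xi$ is a Gaussian white noise. The noise level $\varepsilon<1/2$ plays the role of $n^{-1/2}$ for $n$ observations. The standard sparse estimator, studied by Daubechies et al. (2004), minimizes
$$\tfrac12\|Fx\|^2-\langle Y,Fx\rangle+\sum_j\mu_j|x_j|. \tag{2}$$

A main statistical argument for the $l^1$ penalty is that it needs no tuning. Loubes (2007) takes for $(\psi_j)$ the singular basis of $F$, with singular values $\lambda_j$, and uses a loss that inverts $F$. He shows that one choice of weights is optimal, up to a logarithm, over a whole scale of Besov bodies. For the least squares loss he obtains an upper bound with an extra factor $n^{2t}$, and concludes that the loss should be fitted to the operator.

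In the singular basis, however, the two criteria have the same minimizer once the weights are rescaled by $\lambda_j^2$. The losses only differ when $F$ is not diagonal, which is the situation for which (2) was designed. This leaves open whether (2) adapts in that situation, and what its best rates are if it does not.

The usual substitute for diagonality is the link condition $\|Fx\|^2\asymp\sum_j j^{-2t}x_j^2$. Under conditions of this type, inversion followed by thresholding attains the optimal exponents; see Donoho (1995), Cohen et al. (2004) and Johnstone and Paul (2014). Rates for sparsity penalized least squares are given by Daubechies et al. (2004), Hohage and Miller (2019), Miller and Hohage (2021) and Rastogi et al. (2026), with a regularization parameter chosen from the smoothness or from the data.

On the negative side, shrinkage bias is known to cause false selections; see Zhao and Yu (2006) and Su et al. (2017). Zhang et al. (2017) prove prediction lower bounds for local minima of coordinatewise penalized criteria on strongly correlated designs. Pathak and Ma (2024) show that the unweighted Lasso is suboptimal on ill-conditioned diagonal designs, a defect that weights remove. In our results the weights are arbitrary and the normalized design is as close to orthonormal as one likes.

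We prove three theorems.

- For each signal, the worst error of (2) over the link class is the soft thresholding oracle plus an explicit leakage term. We bound it from both sides when the thresholds exceed the noise.
- Leakage at one smoothness level forces larger thresholds, which in turn create more leakage at lower levels. This gives a recursion that decides exactly which exponents can be attained together, by $l^1$ or by any other coordinatewise penalty. The penalty is here the same for all operators in the link class.
- For one fixed operator, adaptation over an interval of Sobolev smoothness fails even if the penalty may depend on the operator.

Penalties are nonrandom throughout. Data-driven tuning is not covered by the lower bounds.

Section 1 describes the model and the estimators. Section 2 contains the oracle inequality and Section 3 the attainable rates. Section 4 treats penalties that depend on the operator.

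We write $\|\cdot\|$ for Hilbert and operator norms, and $h_I$, $h_{>k}$ for restrictions of a sequence $h$. The notation $a\approx\varepsilon^c$ means $a=\varepsilon^{c+o(1)}$ as $\varepsilon\to0$, and $\lesssim$ hides factors that do not depend on $\varepsilon$.

## 1. MODEL AND PENALIZED ESTIMATORS

Fix $t>0$ and $0<\eta<1$.

**Link condition.** We denote by $\mathcal F_\eta$ the set of operators such that
$$(1-\eta)\sum_j j^{-2t}x_j^2\le\|Fx\|^2\le(1+\eta)\sum_j j^{-2t}x_j^2\quad\text{for all }x.$$
Every two-sided link condition takes this form after $F$ is multiplied by a constant.

We work in the normalized coordinates
$$\theta_j=j^{-t}x_{j,0},\qquad \varphi_j=j^tF\psi_j,\qquad G_{ij}=\langle\varphi_i,\varphi_j\rangle,\qquad N=G-\mathrm{Id},\qquad \zeta_j=\langle\xi,\varphi_j\rangle.$$
The link condition reads $\|N\|\le\eta$, and $\langle Y,\varphi_j\rangle=(G\theta)_j+\varepsilon\zeta_j$. Every symmetric $N$ with $\|N\|\le\eta$ arises from some $F\in\mathcal F_\eta$.

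**Deconvolution with a nonuniform design.** Let $\psi_j(y)=\sqrt2\cos(jy)$ in $L^2([0,\pi],dy/\pi)$. Let $w(y)=1+2\sum_{l\ge1}w_l\cos(ly)$ be continuous with $|w-1|\le\eta$, and put
$$F_wx=\sqrt w\,\sum_j j^{-t}x_j\psi_j.$$
This is the white noise model for a periodic convolution sampled with design density $w$. These operators form a subset $\mathcal C_\eta$ of $\mathcal F_\eta$. With $w_0=1$, they satisfy
$$G_{ij}=w_{|i-j|}+w_{i+j}. \tag{3}$$

**Coordinatewise penalties.** Such a penalty is a sum $\sum_jP_j(j^{-t}x_j)$. Each $P_j:\mathbb R\to[0,\infty]$ is nonrandom, even, lower semicontinuous and nondecreasing on $[0,\infty)$, with $P_j(0)=0$. It may depend on $\varepsilon$ in any way. Weighted $l^q$ penalties with $q\ge0$, the elastic net, SCAD and truncation are all included.

An *estimator associated with the penalty* is any $\hat x=\sum_j j^t\hat\theta_j\psi_j$ such that, almost surely, each $\hat\theta_j$ minimizes
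$$u\mapsto\tfrac12G_{jj}u^2-u\Big(\langle Y,\varphi_j\rangle-\sum_{i\ne j}G_{ji}\hat\theta_i\Big)+P_j(u). \tag{4}$$
Global minimizers of the penalized least squares criterion have this property. We set
$$h=\hat\theta-\theta,\qquad v=\varepsilon\zeta-Nh,$$
and note that $\|h_{>k}\|\le k^{-t}\|\hat x-x_0\|$. The coefficient of $-u$ in (4) equals $G_{jj}\theta_j+v_j+N_{jj}h_j$.

**Source sets.** For $0<p\le2$ and $s>1/p-1/2$, let
$$X_{s,p}=\Big\{x:\ \sum_j j^{p(s+1/2-1/p)}|x_j|^p\le1\Big\}.$$
With $\sigma=s+t+1/2-1/p>t$, the condition $x_0\in X_{s,p}$ becomes $\sum_j j^{p\sigma}|\theta_j|^p\le1$.

An estimator *attains the exponent* $\rho$ on $X_{s,p}$, uniformly over a set $\mathcal F$ of operators, if for every $\rho'<\rho$
$$\sup_{F\in\mathcal F}\ \sup_{x_0\in X_{s,p}}\mathbf P\big(\|\hat x-x_0\|>\varepsilon^{\rho'}\big)\to0\quad\text{as }\varepsilon\to0.$$
The loss uses the true $F$, while the penalty is common to all $F\in\mathcal F$.

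The benchmark is
$$\rho^*(s)=\frac{s}{s+t+1/2},$$
which is the minimax exponent when $s\ge(2t+1)(1/p-1/2)$. The loss of Loubes (2007) attains it adaptively in this range, uniformly over $\mathcal F_\eta$. Indeed, let $(\varphi_j^*)$ be the dual system of $(\varphi_j)$ in its closed span. That loss becomes $\sum_j\langle Y-Fx,j^t\varphi_j^*\rangle^2$, and its $l^1$ penalized minimizer soft thresholds the variables $\langle Y,\varphi_j^*\rangle$. These are Gaussian with mean $\theta_j$ and variance at most $\varepsilon^2/(1-\eta)$, so the diagonal theory applies.

## 2. ORACLE INEQUALITY FOR THE $l^1$ PENALTY

Take $P_j(u)=\tau_j|u|$, which is (2) with $\mu_j=j^{-t}\tau_j$. The value $\tau_j=\infty$ removes coordinate $j$. We assume that, for some integer $k_0\ge0$,
$$\tau_j=0\quad(j\le k_0),\qquad \tau_j\ge12\,\varepsilon\sqrt{\log(j/\varepsilon)}\quad(j>k_0). \tag{5}$$
Define
$$R^2=\sum_j j^{2t}\min(\theta_j^2,\tau_j^2),\qquad \delta^2=\sum_j\min(\theta_j^2,\tau_j^2),\qquad J(b)=\max\{j:\tau_j\le b\},$$
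with $\max\emptyset=0$. Thus $R$ is the usual thresholding oracle, and $\delta$ is the shrinkage bias measured in the data space.

**Theorem 1.** *Assume (5).*

*(i) Let $F\in\mathcal F_\eta$ and $\Delta=5\eta\delta/(1-\eta)$. With probability at least $1-6\varepsilon^2$,*
$$\|\hat x-x_0\|\le3R+\Delta\,J(4\Delta)^t+3\varepsilon k_0^{t+1/2}\sqrt{\frac{\log(1/\varepsilon)}{1-\eta}}.$$

*(ii) Let $k_0=0$ and fix $x_0$. If $G=\mathrm{Id}$, then $\|\hat x-x_0\|\ge3R/4$. Moreover there is $F\in\mathcal F_\eta$ for which*
$$\|\hat x-x_0\|\ge\frac{\eta\delta}{5}\,J(\eta\delta/4)^t.$$
*Each of these two bounds holds with probability at least $1-6\varepsilon^2$.*

*Proof.* (i) Let $\Pi$ be the orthogonal projection on the span of $\varphi_1,\dots,\varphi_{k_0}$, and write $\Pi\xi=\sum_{j\le k_0}\omega_j\varphi_j$. The data are unchanged if we replace $\theta$ by $\theta+\varepsilon\omega$ and $\xi$ by $\xi-\Pi\xi$. The quantities $R$ and $\delta$ are unchanged too.

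If $k_0\ge1$, then $\mathbf E\exp(\|\Pi\xi\|^2/4k_0)\le\sqrt2$. Hence $(1-\eta)\|\omega\|^2\le9k_0\log(1/\varepsilon)$ outside an event of probability $2\varepsilon^2$. The replacement therefore costs at most the last term of the bound, and we make it from now on.

Now $\zeta_j=0$ for $j\le k_0$, and every $\zeta_j$ has variance at most 2. By (5), the event
$$\varepsilon|\zeta_j|\le\tau_j/4\quad\text{for all }j \tag{6}$$
fails with probability at most $\sum_j2(\varepsilon/j)^2\le4\varepsilon^2$. Almost surely only finitely many of these inequalities fail. The criterion, with its noise and penalty terms summed together, is then strongly convex and lower semicontinuous on $l^2$ in the normalized coordinates. Its unique minimizer satisfies
$$Gh=\varepsilon\zeta-g,\quad g_j\in\partial P_j(\hat\theta_j),\qquad\text{that is,}\qquad \hat\theta_j=\mathrm{soft}(\theta_j+v_j,\tau_j), \tag{7}$$
where $\mathrm{soft}(z,\tau)=\mathrm{sgn}(z)(|z|-\tau)_+$. It has finite support because $\theta_j$ and $(Nh)_j$ tend to zero.

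Work on (6). Let $S=\{j:|\theta_j|>\tau_j\}$ and $a=\hat\theta-\theta_S$, so that $h=a-\theta_{S^c}$. For $j\notin S$ we have $a_j(\varepsilon\zeta_j-g_j)\le0$. As in the standard Lasso argument (Bickel et al. (2009)),
$$\langle a,Gh\rangle\le\tfrac54\sum_{j\in S}\tau_j|a_j|\le\tfrac54\delta\|a\|.$$
Since $\|G\theta_{S^c}\|\le2\delta$, this gives $(1-\eta)\|a\|\le13\delta/4$. Hence $\|h\|\le5\delta/(1-\eta)$ and $\|Nh\|\le\Delta$.

Suppose that $|(Nh)_j|\le\tau_j/4$, so that $|v_j|\le\tau_j/2$. If $|\theta_j|\le\tau_j/2$, then $\hat\theta_j=0$. Otherwise $|h_j|\le3\tau_j/2$. In both cases $|h_j|\le3\min(|\theta_j|,\tau_j)$.

Every other index satisfies $\tau_j\le4\Delta$. For such an index we compare with the case $(Nh)_j=0$ and use that soft thresholding is 1-Lipschitz. Altogether,
$$|h_j|\le3\min(|\theta_j|,\tau_j)+|(Nh)_j|\,\mathbf 1\{j\le J(4\Delta)\}.$$
Multiplying by $j^t$ and taking $l^2$ norms proves (i).

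(ii) Put $c_i=\mathrm{sgn}(\theta_i)\min(|\theta_i|,\tau_i)$. On (6), equation (7) gives
$$\mathrm{sgn}(\theta_i)\,h_i\le-\tfrac34|c_i|+|(Nh)_i|. \tag{8}$$
For $N=0$ this is the first claim.

For the second, let $j=J(\eta\delta/4)$, which we may assume is nonzero. Let $c'$ be $c$ with coordinate $j$ set to zero. Since $|c_j|\le\delta/4$, we have $\|c'\|\ge0.96\,\delta$. Take $u=c'/\|c'\|$ and $N=\eta(u\otimes e_j+e_j\otimes u)$, where $e_j$ is the $j$th unit sequence. Then $\|N\|=\eta$, and (8) yields $\langle u,h\rangle\le-0.72\,\delta+\eta|h_j|$. Coordinate $j$ of (7) now gives
$$h_j=\varepsilon\zeta_j-g_j-\eta\langle u,h\rangle\ge0.72\,\eta\delta-\tfrac5{16}\eta\delta-|h_j|.$$
Hence $|h_j|\ge\eta\delta/5$. ∎

So the bias of all coefficients together can fall on the last coordinate whose threshold lets it through, where the inversion amplifies it most.

Consider for instance the universal choice $\tau_j=\tau=15\sqrt{\log n/n}$ for $j\le n=\varepsilon^{-2}$, with $\tau_j=\infty$ beyond. The leakage term vanishes when $4\Delta<\tau$, and it is of order $\eta\delta n^t$ once $\eta\delta\ge4\tau$. The factor $n^{2t}$ of Loubes (2007, Theorem 3), absent for diagonal operators, is therefore sharp on $\mathcal F_\eta$. If $t\ge1/2$, the worst error tends to infinity for every $x_0$ with at least $16/\eta^2$ nonzero coefficients. We next find what the best weights achieve.

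## 3. ATTAINABLE RATES UNDER SOURCE CONDITIONS

Fix $0<p\le2$, smoothness levels $s_1>\dots>s_L>1/p-1/2$, and target exponents $1>\rho_1\ge\dots\ge\rho_L>0$. The ordering of the targets is no restriction, since the classes are nested.

Put $\sigma_i=s_i+t+1/2-1/p$. Start from
$$d_0=1,\qquad U_0=\frac{1-\rho_1}{t+1/2},$$
and define, for $i=1,\dots,L$ and $0\le l<i$,
$$c_{il}=\min\Big\{\frac{d_l}{\sigma_i+1/p},\ p\,(d_l-\sigma_iU_l)_+\Big\},\qquad d_i=\min_{l<i}\Big(d_l-\frac{c_{il}}2\Big),\qquad U_i=\frac{d_i-\rho_i}{t}. \tag{9}$$
All $d_i$ lie in $(0,1]$. Stage $l$ forces a threshold $\varepsilon^{d_l}$ beyond the index $\varepsilon^{-U_l}$, and class $i$ can place about $\varepsilon^{-c_{il}}$ coefficients under that threshold.

**Theorem 2.** *For every $\eta\in(0,1)$ the following statements are equivalent.*

*(a) An estimator associated with some coordinatewise penalty attains $\rho_i$ on $X_{s_i,p}$ for all $i$, uniformly over $\mathcal C_\eta$.*

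*(b) The estimator associated with some weighted $l^1$ penalty attains $\rho_i$ on $X_{s_i,p}$ for all $i$, uniformly over $\mathcal F_\eta$.*

*(c) $\sigma_iU_i\ge d_i$ for $i=1,\dots,L$.*

Condition (c) does not involve $\eta$. An arbitrarily small uniform perturbation of the design is thus as harmful as the whole link class.

The proof needs a notion of threshold for general penalties. Let $S_j(z)$ be the set of minimizers of $\frac12(u-z)^2+P_j(u)$. Its elements lie between $0$ and $z$, and $S_j(-z)=-S_j(z)$. If $z<z'$, $u\in S_j(z)$ and $u'\in S_j(z')$, adding the two optimality inequalities gives $u\le u'$. By (4),
$$\hat\theta_j\in S_j(\theta_j+v_j)\quad\text{whenever }G_{jj}=1.$$
We say that $j$ *blocks* $b>0$ if $|u|\le b/2$ for all $|z|\le2b$ and $u\in S_j(z)$. This property depends on $P_j$ alone. By monotonicity,
$$\text{if $j$ does not block $b$, then $|u|>b/2$ for all $|z|>2b$ and $u\in S_j(z)$.} \tag{10}$$

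**Lemma 1.** *Let $x_0=0$. Suppose that $G_{ii}=1$ and $N_{ii'}=0$ for all $k<i\le2k$ and $i'\le k/2$. If more than $k/10$ indices of $(k,2k]$ do not block $100\varepsilon$, then*
$$\mathbf P\big(\|\hat x\|\ge c\,\varepsilon k^{t+1/2}\big)\ge c,$$
*where $c>0$ depends only on $t$.*

*Proof.* Let $A$ be the set of these indices, and let $q$ be the probability that a standard Gaussian variable exceeds 300 in modulus. The fraction of $i\in A$ with $|\zeta_i|>300$ has mean $q$, so it is at least $q/2$ with probability at least $q/2$. By (10), each such $i$ has $|(Nh)_i|>100\varepsilon$ or $|h_i|>50\varepsilon$. On this event,
$$\frac{qk}{20}(50\varepsilon)^2\le\sum_{k<i\le2k}\big(h_i^2+(Nh)_i^2\big)\le2\|h_{>k/2}\|^2\le2(k/2)^{-2t}\|\hat x\|^2.\qquad∎$$

**Lemma 2.** *Let $I$ be a set of $m$ indices with $G_{ii}=1$, at least half of which block $b$. Let $\theta_i=b\chi_i$ on $I$, with $\chi_i=\pm1$, and $\theta_i=0$ elsewhere. Consider a realization with $\|v_I\|\le b\sqrt m/16$.*

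*(i) We have $\sum_{i\in I}\chi_ih_i\le-bm/8$, and so $\|h_I\|\ge b\sqrt m/8$.*

*(ii) Let $\lambda>0$ and $B=\lambda b\sqrt m/20$. Suppose that $I\subset[1,j/3]$, that $G_{jj}=1$, that $N_{ji}=\lambda\chi_i/\sqrt m$ for $i\in I$, and that $N_{ji}=0$ for the other $i\le j/3$. If the realization also satisfies $\varepsilon|\zeta_j|\le B/5$ and $\|h_{>j/3}\|\le B/4$, then $j$ blocks $B$.*

*Proof.* For $i\in I$ we always have $\chi_ih_i\le|\theta_i+v_i|-b\le|v_i|$. If $i$ blocks $b$ and $|v_i|\le b$, then $\chi_ih_i\le-b/2$. Every blocking index therefore satisfies $\chi_ih_i\le-b/2+2|v_i|$. Summing over $I$ gives
$$\sum_{i\in I}\chi_ih_i\le-bm/4+2\sqrt m\,\|v_I\|\le-bm/8.$$
In case (ii) it follows that $v_j\ge\frac52B-\frac15B-\frac14B>2B$. On the other hand $\theta_j=0$ and $|\hat\theta_j|\le B/4$. We conclude by (10). ∎

We also use an inequality of Salem and Zygmund (1954). There is an absolute constant $C_0\ge1$ such that, for every set $I$ of $m$ integers taken among $k\ge2$ consecutive ones, some signs $\chi_a$ satisfy
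$$\sup_y\Big|\sum_{a\in I}\chi_a\,e^{\mathrm i ay}\Big|\le C_0\sqrt{m\log k}. \tag{11}$$

*Proof of Theorem 2.* Clearly (b) implies (a). Call $l$ a *parent* of $i$ if it achieves the minimum defining $d_i$. If $c_{il}=0$ for a parent $l$, then (9) and the ordering of the targets give
$$d_i=d_l,\qquad U_i\ge U_l,\qquad \sigma_iU_i\ge\sigma_iU_l\ge d_i. \tag{12}$$

**(a) implies (c).** By a diagonal argument there are radii $E_i\approx\varepsilon^{\rho_i}$ such that $\mathbf P(\|\hat x-x_0\|>E_i)\to0$, uniformly over $X_{s_i,p}$ and $\mathcal C_\eta$. We prove the inequalities (c) by induction, together with the following statement for small $\varepsilon$.

> $(H_i)$ There are $b_i\approx\varepsilon^{d_i}$, with $b_i\ge100\varepsilon$, and $K_i\approx\varepsilon^{-U_i}$ such that, for every integer $k\ge K_i$, at least half of the indices in $(k,2k]$ block $b_i$.

Lemma 1 with $w=1$ gives $(H_0)$, with $b_0=100\varepsilon$ and $K_0=(2E_1/c\varepsilon)^{1/(t+1/2)}$.

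Let $i\ge1$ have parent $l$. If $c_{il}=0$, both claims follow from (12) and $(H_l)$. Otherwise put $b=b_l$ and
$$k=\big\lceil\max\{K_l,\ b^{-1/(\sigma_i+1/p)}\}\big\rceil,\qquad m=\big\lfloor\tfrac12\big(b(2k)^{\sigma_i}\big)^{-p}\big\rfloor.$$
Then $m\le k/2$ and $m\approx\varepsilon^{-c_{il}}$. By $(H_l)$ we can choose a set $I\subset(k,2k]$ of $m$ indices that block $b$. Take signs as in (11), and let $\theta$ be the signal of Lemma 2. The choice of $m$ ensures that $x_0\in X_{s_i,p}$.

First take $w=1$. With positive probability, $\|\zeta_I\|\le3\sqrt m$ and the error is at most $E_i$. Since $b\ge100\varepsilon$, Lemma 2(i) applies and gives
$$E_i\ge k^tb\sqrt m/8. \tag{13}$$
Now define
$$\lambda=\frac{\eta}{2C_0\sqrt{\log k}},\qquad b_i=\frac{\lambda b\sqrt m}{20},\qquad K_i=3\Big(\frac{4E_i}{b_i}\Big)^{1/t}.$$
We have $b_i\approx\varepsilon^{d_i}$ with $d_i<1$, and $K_i\approx\varepsilon^{-U_i}$. By (13), $K_i\ge3k(10/\lambda)^{1/t}\ge12k$ for small $\varepsilon$.

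Fix $j\ge K_i$ and consider the density
$$w(y)=1+\frac{2\lambda}{\sqrt m}\sum_{a\in I}\chi_a\cos\big((j-a)y\big).$$
By (11), $F_w\in\mathcal C_\eta$. By (3), row $j$ of $N$ has the form required in Lemma 2(ii), the rows indexed by $I$ vanish on $[1,j/3]$, and the diagonal of $G$ equals one on $I\cup\{j\}$.

By Markov's inequality, $\|\zeta_I\|^2/m+\zeta_j^2\le9$ with probability above $1/2$. For small $\varepsilon$, uniformly in $j$, some realization in this event has error at most $E_i$. For that realization,
$$\|h_{>j/3}\|\le b_i/4,\qquad \varepsilon|\zeta_j|\le b_i/5,\qquad \|v_I\|\le3\varepsilon\sqrt m+b_i/4\le b\sqrt m/16.$$
By Lemma 2(ii), every $j\ge K_i$ blocks $b_i$. This proves $(H_i)$.

Suppose now that $\sigma_iU_i<d_i$. Choose $u>0$ with $U_i<u<d_i/\sigma_i$, and let $j=\lceil\varepsilon^{-u}\rceil$. The signal with the single coefficient $\theta_j=b_i$ belongs to $X_{s_i,p}$, and $j$ blocks $b_i$. Lemma 2(i) with $w=1$ and $m=1$ gives $E_i\ge j^tb_i/8$. Hence $\rho_i\le d_i-tu<d_i-tU_i=\rho_i$, a contradiction.

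**(c) implies (b).** We begin with two properties of the recursion.

First, $U_i\ge U_0$ for all $i$. It suffices to show that $U_i\ge U_l$ for a parent $l$. If $c_{il}=0$, this is (12). Otherwise $d_l>\sigma_iU_l$, and since $p\le2$,
$$\sigma_iU_i\ge d_i\ge d_l-\tfrac p2(d_l-\sigma_iU_l)\ge\sigma_iU_l.$$

Second, $d_i/\sigma_i$ is nondecreasing in $i$. Indeed $d_i/\sigma_i=\min_{l<i}f_l(\sigma_i)$, where
$$f_l(\sigma)=\max\Big\{\frac{d_l(\sigma+1/p-1/2)}{\sigma(\sigma+1/p)},\ \min\Big(\frac{d_l}\sigma,\ \Big(1-\frac p2\Big)\frac{d_l}\sigma+\frac p2U_l\Big)\Big\}.$$
Each $f_l$ is nonincreasing, and (c) gives $f_i(\sigma_i)=d_i/\sigma_i$. So $f_l(\sigma_{i+1})\ge d_i/\sigma_i$ for all $l\le i$, as claimed. Combined with (c), this yields
$$\sigma_iU_l\ge d_i\qquad\text{for all }l\ge i. \tag{14}$$

Let $\Lambda=\log(1/\varepsilon)$ and $K_l=\varepsilon^{-U_l}$. Set $\tau_j=0$ for $j\le K_0$ and $\tau_j=\infty$ for $j>\max_lK_l$. In between, set
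$$\tau_j=\max\{\Lambda^{l+1}\varepsilon^{d_l}:\ 0\le l\le L,\ K_l<j\}.$$
Condition (5) holds for small $\varepsilon$.

Let $x_0\in X_{s_i,p}$. For all $k,b>0$,
$$\sum_{j>k}\min(\theta_j^2,b^2)\le b^{2-p}k^{-p\sigma_i},\qquad \|\theta_{>k}\|\le k^{-\sigma_i},\qquad \|(x_0)_{>k}\|\le k^{t-\sigma_i}. \tag{15}$$
Take $l<i$ and $b=\varepsilon^{d_l}$. We use the first bound once with $k=K_l$, and once with $k=b^{-1/(\sigma_i+1/p)}$, adding $kb^2$ for the indices below $k$. The better of the two results is
$$\sum_{j>K_l}\min(\theta_j^2,\varepsilon^{2d_l})\le2\varepsilon^{2d_l-c_{il}}\le2\varepsilon^{2d_i}.$$
For $l\ge i$, (14) and (15) give $\|\theta_{>K_l}\|\le\varepsilon^{d_i}$. Therefore $\delta\lesssim\Lambda^i\varepsilon^{d_i}$.

Beyond $K_i$ all thresholds are at least $\Lambda^{i+1}\varepsilon^{d_i}$, so $J(4\Delta)\le K_i$ for small $\varepsilon$. By (c), $(\sigma_i-t)U_i\ge\rho_i$. Consequently
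$$R+\Delta J(4\Delta)^t\lesssim K_i^t\delta+K_i^{t-\sigma_i}\lesssim\Lambda^i\varepsilon^{\rho_i}.$$
Finally $\varepsilon K_0^{t+1/2}=\varepsilon^{\rho_1}\le\varepsilon^{\rho_i}$, and Theorem 1(i) gives (b). ∎

The lower bound uses the penalty only at coordinates with $\|F\psi_j\|=j^{-t}$. It therefore also covers the common practice of scaling each weight by the norm of its column.

In the two corollaries below, attainment is by coordinatewise penalties and is uniform over $\mathcal F_\eta$. The same statements hold over $\mathcal C_\eta$.

**Corollary 1.** *(i) Let $p=2$. The exponent $\rho^*(s)$ can be attained for any single $s>0$. If $s_1>s_2$ and $\rho^*(s_2)$ is attained on $X_{s_2,2}$, the best exponent on $X_{s_1,2}$ is*
$$\max\Big\{\frac{s_1-1/2}{s_1+t},\ \frac{s_1+t\rho^*(s_2)}{s_1+2t+1/2}\Big\}<\rho^*(s_1).$$

*(ii) Let $1/p=1/2+s/(2t+1)$, as in Loubes (2007). Put $q=\rho^*(s)$ and $\beta=2t/(2t+1)$. Even when $s$ is known, the best exponent on $X_{s,p}$ is*
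$$q\,\frac{q+\beta}{1+q\beta}<q.$$

*Proof.* (i) Write $u_i=1/(s_i+t+1/2)$. Here $\sigma_i=s_i+t$, and (9) gives $d_1=\max\{\sigma_1u_1,\min(1,\sigma_1U_0)\}$. The first inequality of (c) is thus equivalent to $\rho_1\le\rho^*(s_1)$, and in that case $d_1=\min(1,\sigma_1U_0)$.

With $\rho_2=\rho^*(s_2)$, the second inequality reads $d_2\ge\sigma_2u_2$. The term $l=0$ in (9) always satisfies it. The term $l=1$ equals $\max\{d_1\sigma_2u_2,\min(d_1,\sigma_2U_1)\}$. Since $d_1\ge\sigma_1u_1>\sigma_2u_2$, it is at least $\sigma_2u_2$ exactly when $d_1=1$ or $U_1\ge u_2$. Solving these two alternatives for $\rho_1$ gives the formula.

(ii) Here $\sigma_1=2t/p$ and $q=1-p/2$, so (c) reads $\rho_1\le qd_1$. This forces $\rho_1\le q$. In that range (9) gives $d_1=\min\{1,q+\beta(1-\rho_1)\}$, and the result follows. ∎

**Corollary 2.** *Let $0<p\le2$ and $T>0$.*

*(i) Put $\gamma=\sqrt{t/2}$. The $l^1$ penalty with weights*
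$$\mu_j=12\,\varepsilon\,j^{\gamma-t}\sqrt{\log(j/\varepsilon)}$$
*attains $(s-\gamma)/(s+t+\gamma+1/2)$ on $X_{s,p}$ whenever $s>\gamma$ and $p\sigma>2t+(2-p)\gamma$. In particular, if $T>t+\sqrt{2t}$, it attains $s/(s+T+1/2)$ for all large $s$.*

*(ii) If $T<t+\sqrt{2t}$, no coordinatewise penalty attains $s/(s+T+1/2)$ on $X_{s,p}$ for all large $s$.*

*Proof.* (i) Let $k=\varepsilon^{-1/(s+t+\gamma+1/2)}$. Bound $\min(\theta_j^2,\tau_j^2)$ by $\tau_j^2$ for $j\le k$, and by $|\theta_j|^p\tau_j^{2-p}$ for $j>k$. Up to logarithms this gives
$$\delta\lesssim\varepsilon k^{\gamma+1/2},\qquad R\lesssim\varepsilon k^{t+\gamma+1/2},\qquad J(4\Delta)\lesssim k^{1+1/(2\gamma)}.$$
By Theorem 1 the error is at most $\varepsilon k^{t+1/2+\gamma+t/(2\gamma)}$, again up to logarithms. Since $t/(2\gamma)=\gamma$ and $2\gamma=\sqrt{2t}$, both claims follow.

(ii) We may assume $T>t$. Put $\kappa=T+1/2$, so that $(\sqrt\kappa-1/\sqrt2)^2<t$. Choose $t'$ strictly between these two numbers. Starting from $y_1=1$ and $a_1=0$, define
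$$V_i=\frac{\kappa y_i-a_i}{t},\qquad y_{i+1}=\frac t{t'}V_i,\qquad a_{i+1}=a_i+\frac{y_{i+1}}2,$$
and continue as long as $V_i\ge y_i$. In terms of $z_i=a_i/y_i$, this condition reads $z_i\le\kappa-t$, and
$$z_{i+1}-z_i=\frac{z_i^2-(\kappa+1/2-t')z_i+\kappa/2}{\kappa-z_i}.$$
The choice of $t'$ gives $0<\kappa+1/2-t'<\sqrt{2\kappa}$, so the numerator has negative discriminant. The increments are thus bounded below by a positive constant, and there is a first index $L$ with $V_L<y_L$.

Apply (9) with $s_i=S/y_i$ and $\rho_i=s_i/(s_i+\kappa)$ for $i\le L$, and let $S\to\infty$. We claim that
$$d_i=1-\frac{a_i+o(1)}S,\qquad U_i=\frac{V_i+o(1)}S.$$
This holds for $i=0$ with $a_0=0$ and $V_0=\kappa/(t+1/2)$. Since $\sigma_1U_0\to V_0>1$, we have $c_{10}=0$ for large $S$, and the claim holds for $i=1$.

Suppose it holds up to $i<L$. Then $V_0<V_1<\dots<V_i<y_{i+1}$. For each $l\le i$ we get $\sigma_{i+1}U_l\to V_l/y_{i+1}<1$, and hence $c_{i+1,l}=(y_{i+1}+o(1))/S$. The $a_l$ are nondecreasing, so (9) gives the claim for $i+1$.

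It follows that $\sigma_LU_L\to V_L/y_L<1$ while $d_L\to1$. Condition (c) therefore fails for all large $S$. ∎

For example, with $t=2$, a fixed penalty that must serve all large smoothness levels does no better than the minimax exponents of a problem of index 4. Any index above 4 can be reached.

## 4. PENALTIES THAT DEPEND ON THE OPERATOR

In Theorem 2 the unfavourable operator is chosen after the penalty. Since $F$ is known, one could try to locate the exposed coordinates and raise their weights. This does not restore adaptation.

**Theorem 3.** *For every $\eta\in(0,1)$ there is a continuous density $w$, with $|w-1|\le\eta$, that has the following property. Let $t>0$ and $0<s_2<s_1<2s_2+t+1/2$. For the single operator $F_w$, no estimator associated with a coordinatewise penalty attains both $\rho^*(s_1)$ on $X_{s_1,2}$ and $\rho^*(s_2)$ on $X_{s_2,2}$. The penalty may depend on $w,t,s_1,s_2$ and $\varepsilon$.*

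*Proof.* We may assume $\eta\le1/100$.

**Construction of $w$.** Let $(\alpha_\nu,\beta_\nu)_{\nu\ge1}$ run through all rational pairs with $0<\alpha<\beta$, each pair occurring infinitely often. Put $M_0=1$, $m_\nu=\lceil\varepsilon_\nu^{-\alpha_\nu}\rceil$ and $M_\nu=\lceil\varepsilon_\nu^{-\beta_\nu}\rceil$. The numbers $\varepsilon_\nu$ are chosen successively, so small that
$$M_\nu\ge2m_\nu\ge4,\qquad M_\nu>8M_{\nu-1},\qquad M_{\nu-1}+2^\nu\le\log(1/\varepsilon_\nu).$$
With signs $\chi^\nu_1,\dots,\chi^\nu_{m_\nu}$ given by (11), set
$$w_{M_\nu-a}=\frac{\lambda_\nu\chi_a^\nu}{\sqrt{m_\nu}}\quad(1\le a\le m_\nu),\qquad \lambda_\nu=\frac{\eta\,2^{-\nu}}{2C_0\sqrt{\log m_\nu}}.$$
All other $w_l$ with $l\ge1$ vanish. The $\nu$th block has supremum norm at most $\eta2^{-\nu}$, so $w$ is continuous and $|w-1|\le\eta$.

**Choice of scales.** Suppose both exponents are attained, with radii $E_i\approx\varepsilon^{\rho^*(s_i)}$ as in the proof of Theorem 2. Put $u_i=1/(s_i+t+1/2)$. The assumption on $s_1,s_2$ says that $u_1<u_2<2u_1$.

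Take a rational $\beta\in(u_1,u_2)$ close to $u_2$, then a rational $\alpha<u_1$ close to $u_1$, and then $u\in(u_1,\beta)$ close to $u_1$. Since $2-2(s_i+t)u_i=u_i$, we can arrange that
$$t(\beta-u_1)>\frac{u_1-\alpha}2,\qquad 0<2-\alpha-2(s_2+t)\beta<u_1,\qquad 2-\alpha-2(s_1+t)u>0. \tag{16}$$
We let $\varepsilon=\varepsilon_\nu\to0$ along the indices with $(\alpha_\nu,\beta_\nu)=(\alpha,\beta)$, and drop $\nu$ from the notation. Put
$$D=M_{\nu-1},\qquad k=\lceil\varepsilon^{-u}\rceil,\qquad b=100\varepsilon,\qquad B=\lambda b\sqrt m/20\approx\varepsilon^{1-\alpha/2}.$$
Then $D\le\log(1/\varepsilon)$, $m=o(k)$ and $k=o(M)$. The coefficient $w_l$ vanishes unless $l\le D$, or $M-m\le l<M$, or $l>4M$. By (3), for $k/2<i\le3k$,
$$G_{ii}=1,\qquad N_{ii'}=0\ \text{ unless }\ |i-i'|\le D\ \text{ or }\ i'>M/2. \tag{17}$$

**Step 1: the noise forces many indices to block $b$.** Since $u>u_1$, we have $E_1=o(\varepsilon k^{t+1/2})$. By Lemma 1, at most $k/10$ indices in $(k,2k]$ fail to block $b$. Call an integer $r\in[k,2k-m]$ *good* if at least half of $\{r+1,\dots,r+m\}$ blocks $b$. By double counting, at most $k/5$ values of $r$ are not good. So at least $k/2$ are good.

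**Step 2: for every good $r$, the index $j=M+r$ blocks $B$.** Let $I=\{r+1,\dots,r+m\}$ and $\theta_{r+a}=b\chi_a$, with $\theta=0$ elsewhere. The last inequality in (16) gives $x_0\in X_{s_1,2}$. By (3), row $j$ has the form required in Lemma 2(ii).

Let $Q=\lfloor m/D\rfloor$. For $q\le Q$, let $I^q$ be the set of integers within distance $qD$ of $I$. Then $I^Q\subset(k/2,3k]$ and $|I^Q|\le3m$. Choose a realization with $\|\zeta_{I^Q}\|^2/m+\zeta_j^2\le9$ and with error at most $E_1$. By the first inequality in (16),
$$f:=\|h_{>M/3}\|\lesssim E_1M^{-t}=o(B).$$
For $i\in I^Q$, the value $\hat\theta_i$ lies between $0$ and $\theta_i+v_i$, so $|h_i|\le|\theta_i|+|v_i|$. With (17), this gives for $q<Q$
$$\|h_{I^q}\|\le(b+3\varepsilon)\sqrt m+\eta f+\eta\|h_{I^{q+1}}\|.$$
Moreover $\|h_{I^Q}\|\le E_1\le1$, and $\eta^{Q-1}$ is smaller than any power of $\varepsilon$. Iterating yields $\|h_{I^1}\|\le2b\sqrt m$. Hence
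$$\|v_I\|\le3\varepsilon\sqrt m+\eta\,(2b\sqrt m+f)\le b\sqrt m/16.$$
Lemma 2(ii) now shows that $j$ blocks $B$.

**Step 3: the rougher class is estimated too slowly.** Put $m'=\lfloor(B(2M)^{s_2+t})^{-2}\rfloor$. By the middle condition in (16), $m'\to\infty$ and $m'\le k/2$. Let $I'$ consist of $m'$ of the indices found in Step 2, and take $\theta=B\mathbf 1_{I'}$. Then $x_0\in X_{s_2,2}$ and $B\sqrt{m'}\asymp M^{-s_2-t}$.

Choose a realization with $\|\zeta_{\le2M}\|^2\le8M$ and with error at most $E_2$. For $i\le M/3$ we have $\theta_i=0$, so (4) gives $G_{ii}|h_i|\le|v_i+N_{ii}h_i|$. Hence $|h_i|\le2|v_i|$ for these indices, and
$$\|h\|\le2\varepsilon\sqrt{8M}+2\eta\|h\|+E_2(M/3)^{-t}.$$
Because $\beta<u_2$, both $\varepsilon\sqrt M$ and $E_2M^{-t}$ are $o(M^{-s_2-t})$. Thus $\|h\|$ and $\|v_{I'}\|$ are both $o(B\sqrt{m'})$. But Lemma 2(i) then gives $\|h_{I'}\|\ge B\sqrt{m'}/8$, a contradiction. ∎

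For this same operator, the loss described at the end of Section 1 attains $\rho^*(s)$ on $X_{s,2}$ for every $s>0$ with a single $l^1$ penalty. The advantage of an operator-dependent loss advocated by Loubes (2007) is therefore a power of the sample size, and it appears arbitrarily close to the diagonal case. We have not determined the exact exponents for penalties designed for a given operator; they may be better than those of Theorem 2.
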